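# A Short Proof of Selection Consistency and Asymptotic Normality for Sparse Censored Median Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Shows, Lu and Zhang (2010) introduced an adaptive LASSO estimator for censored median regression and derived its root-$n$ consistency, selection consistency and asymptotic normality. We give a short, self-contained proof of all three properties under their tuning rates. The covariates are fixed in number, bounded and not collinear. The conditional error density is bounded, and at zero it is continuous and bounded away from zero. Censoring is independent of the failure time and covariates, and the conditional probability of observing a failure is bounded away from zero. This last condition is the form in which the original proof uses its follow-up assumption. Our proof rests on two observations: redistributing the weight of censored subjects expresses the score through an exact martingale integral, and only $O_p(\sqrt n)$ residuals can change sign near the true parameter. We also correct a factor of two in the published limiting distribution.

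## 1. Introduction

Median regression describes the effect of covariates on survival without requiring identically distributed errors or finite moments. For a failure time $T$ and a $p$-dimensional covariate $Z$, the model is

$$\log T=\theta_0'X+\varepsilon,\qquad X=(1,Z')',\quad \theta_0=(\alpha_0,\beta_0')', \tag{1}$$

where $\varepsilon$ has median zero given $Z$. Under random censoring, weighted estimators of $\theta_0$ were developed by Ying et al. (1995), Bang and Tsiatis (2002) and Zhou (2006). To select variables as well, Shows et al. (2010) combined a Kaplan–Meier weighted absolute loss with the adaptive LASSO penalty of Zou (2006). They called the result the sparse censored median regression (SCMR) estimator. Tang et al. (2012) studied a composite quantile version, and Ciuperca (2025) built estimators for massive data on the expansions in these two papers.

The analysis is complicated by a nonsmooth loss and by weights that depend on the whole sample. The original proof inserts an asymptotic expansion of the Kaplan–Meier estimator into the loss and again into its derivative. It obtains sparsity from a uniform linearization of that derivative, following Koenker and Zhao (1996), and normality from a convergence theorem for minimizers (Davis et al., 1992). A more economical route, standard for uncensored data, uses the convexity lemma of Pollard (1991); see Knight and Fu (2000), Wu and Liu (2009) and Rocha et al. (2009). That route still needs a separate argument for exact zeros. Under censoring it also needs a central limit theorem for Kaplan–Meier weighted sums, such as that of Stute (1996), which holds much of the difficulty.

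In this paper we replace these tools by two short lemmas, both proved in full. The first treats the weights. When a subject is censored, its weight is shared equally among the others at risk. This gives an exact formula for the weighted score, and one variance calculation then gives its limit. The second lemma treats the loss. Counting the residuals that can change sign shows that the rescaled loss has an $O_p(1)$ Lipschitz constant on bounded sets. This one bound makes the quadratic approximation uniform and also forces the irrelevant coefficients to be exactly zero. Beyond elementary probability, we use only Doob's inequality and the variance formula for counting-process integrals.

The ingredients have a history. Redistribution is due to Efron (1967), and Pfeifer and Bang (2005) used a related replacement of censored values by averages. The linear representation in Lemma 1, and the device of placing all failure times in the initial $\sigma$-field, go back to Zhao and Tsiatis (1997) and Bang and Tsiatis (2000), who build on Robins and Rotnitzky (1992). The consistency step is a case of the theorem of Wang (1987), reproved by the method of Gill (1980). The decomposition of the loss is that of Pollard (1991) and Knight (1998), and the argument on a large sphere follows Fan and Li (2001). That a penalty exceeding a Lipschitz constant enforces a constraint is the exact penalty principle (Clarke, 1983). Our contribution is the shorter argument, in particular the leave-one-out identity (A.5) as a route to the limit and the double use of the Lipschitz bound.

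Section 2 recalls the estimator and states the theorems. Section 3 compares them with the published statements, and Section 4 contains closing comments. The proofs are in the Appendix.

## 2. Sparse censored median regression

### 2.1 The SCMR estimator

Let $(T_i,C_i,Z_i)$, $i=1,\dots,n$, be independent copies of $(T,C,Z)$, where (1) holds, $p$ is fixed, and the censoring time $C>0$ is independent of $(T,Z)$. We observe $\tilde T_i=T_i\wedge C_i$, $\delta_i=I(T_i\le C_i)$ and $Z_i$. Let $G(t)=P(C>t)$, let $\hat G$ be its Kaplan–Meier estimator, and put $w_i=\delta_i/\hat G(\tilde T_i)$, with $w_i=0$ when $\delta_i=0$.

The SCMR estimator $\hat\theta$ minimizes, over $\theta=(\alpha,\beta')'$,

$$\sum_{i=1}^n w_i\,|\log\tilde T_i-\theta'X_i|+n\lambda\sum_{j=1}^p\frac{|\beta_j|}{|\tilde\beta_j|}, \tag{2}$$

where $\tilde\theta=(\tilde\alpha,\tilde\beta')'$ minimizes the first sum alone. If $\tilde\beta_j=0$, then $\beta_j$ is held at zero. Any measurable choice of minimizers is allowed. The tuning parameter $\lambda>0$ may depend on the data, in which case its limits below are in probability.

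### 2.2 Theoretical properties

Order the covariates so that $\beta_{j0}\ne0$ for $j\le q$ and $\beta_{j0}=0$ for $j>q$. A subscript $a$ selects the intercept and the first $q$ slopes, or the corresponding block of a matrix. A subscript $b$ selects the other slopes. With $f(\cdot\mid Z)$ the conditional density of $\varepsilon$, define

$$\Sigma=2E\{f(0\mid Z)XX'\},\qquad b_1=(0,\,1/\beta_{10},\dots,1/\beta_{q0})'.$$

Let $V=E(s_1s_1')$, where $s_i$ is the censoring-adjusted score defined in (A.1).

Both theorems assume Conditions 1–3 of the Appendix. In brief, $f$ is bounded, and at zero it is continuous and bounded away from zero; $X$ is bounded with $E(XX')$ nonsingular; and $G(T)$ is bounded away from zero.

**Theorem 1** ($\sqrt n$-consistency). *Under Conditions 1–3, if $\sqrt n\lambda=O_p(1)$, then $\sqrt n\|\hat\theta-\theta_0\|=O_p(1)$.*

**Theorem 2.** *Under Conditions 1–3, if $\sqrt n\lambda\to\lambda_0\in[0,\infty)$ and $n\lambda\to\infty$, then:*

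*(i) (Selection consistency) $P(\hat\beta_b=0)\to1$.*

*(ii) (Asymptotic normality)*

$$\sqrt n(\hat\theta_a-\theta_{a,0})\ \xrightarrow{d}\ N\big(-\lambda_0\Sigma_a^{-1}b_1,\ \Sigma_a^{-1}V_a\Sigma_a^{-1}\big).$$

## 3. Relation to the published statements

These are Theorems 1 and 2 of Shows et al. (2010), with the same estimator and tuning rates. The printed conditions and constants need the following repairs.

### 3.1 Regularity conditions

Their third condition asks that $P(t\le T\le C)\ge\zeta_0>0$ on $[0,\tau]$, where $\tau$ is the maximum follow-up. Taken literally at $t=\tau$, this forces $P(T=\tau)>0$, although their first condition gives $T$ a density. Some interpretation is therefore unavoidable.

Their proof uses two facts about censoring. The identity $E\{\delta/G(T)\mid T,Z\}=1$ centres the score, and the bound $G(T)\ge\zeta_0$ for uncensored subjects controls second moments. Together these facts are equivalent to our Condition 3, that $G(T)$ is bounded away from zero almost surely.

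It would not suffice to impose the printed inequality on a shorter interval. Let $\log T$ be standard normal and independent of $Z$, so that $\theta_0=0$, and let $C\equiv c>1$. The inequality holds on $[0,\tau]$ for every $\tau<c$. However, $w_i=I(T_i\le c)$, so (2) is an ordinary median regression for the law of $T$ given $T\le c$. Its intercept tends to $\Phi^{-1}\{\Phi(\log c)/2\}<0$, and the estimator is inconsistent.

We also state the nonsingularity of $E(XX')$, which they use in taking $\Sigma$ to be positive definite and without which $\theta_0$ is not identified. We do not need their bound on the derivative of $f$ or their compact parameter set.

### 3.2 The limiting distribution

Shows et al. define $\Sigma$ without the factor $2$, which is lost when they evaluate the integral term in Knight's identity. The factor is necessary. With $q=0$ and no censoring, $V_a=1$ and $\hat\alpha$ is a sample median with probability tending to one. Its asymptotic variance is $\{2Ef(0\mid Z)\}^{-2}$.

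The mean in their statement has $\Sigma_a'$ where their proof has $\Sigma_a^{-1}$, and their $b_1$ lacks the zero entry for the intercept. Our $V_a$ equals theirs when $G$ is continuous. Formula (A.1) also covers censoring distributions with atoms.

## 4. Discussion

Under Condition 3 the probability of being at risk tends to zero at the end of the support of $T$. The usual Kaplan–Meier expansion, stated on intervals where this probability is bounded below, therefore does not directly cover all failure times. Our argument needs no separate estimate for this tail, because it compares averages over risk sets, and these stay bounded however small the risk set becomes.

Like the original theorems, ours concern fixed $p$ and censoring that does not depend on covariates. They do not address the bootstrap or the BIC tuning rule proposed by Shows et al.

## Appendix: Proof of Theorems

We assume the following conditions, for positive constants $b_0,B_0,K,\zeta$.

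1. Given $Z$, the error $\varepsilon$ has median zero and a density $f(\cdot\mid Z)\le B_0$ that is continuous at zero, with $f(0\mid Z)\ge b_0$.
2. $\|X\|\le K$, and $E(XX')$ is nonsingular.
3. $G(T)\ge\zeta$ almost surely.

In particular, $\Sigma$ is positive definite and $T$ has no atoms. Let $\tau_0$ be the right end point of the support of $T$. Then $G\ge\zeta$ on $[0,\tau_0)$, and integrals without limits are taken over this interval. The ideal weights $w_i^0=\delta_i/G(T_i)$ satisfy $w_i^0\le1/\zeta$ and $E(w_i^0\mid T_i,Z_i)=1$.

Let $\Lambda$ be the cumulative hazard of $C$, and write

$$R_i(t)=I(\tilde T_i\ge t),\qquad N_i(t)=I(\tilde T_i\le t,\ \delta_i=0),\qquad M_i(t)=N_i(t)-\int_0^tR_i\,d\Lambda .$$

Put $R=\sum_iR_i$, $\phi_i=-X_i\operatorname{sign}(\varepsilon_i)$ and $m(t)=E(\phi_1\mid T_1\ge t)$. Define

$$s_i=w_i^0\phi_i+\int\frac{m}{G}\,dM_i,\qquad W_n=\frac1{\sqrt n}\sum_{i=1}^nw_i\phi_i. \tag{A.1}$$

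Since $d(1/G)=d\Lambda/G$, direct integration gives

$$\frac{1-N_i(t)}{G(t\wedge T_i)}=1-\int_0^t\frac{dM_i}{G}. \tag{A.2}$$

Letting $t\uparrow\tau_0$, we obtain $s_i=\phi_i+\int(m-\phi_i)G^{-1}\,dM_i$.

### The weights

**Lemma 1.** *We have $\max_i|w_i-w_i^0|=o_p(1)$ and $W_n=n^{-1/2}\sum_is_i+o_p(1)\xrightarrow{d}N(0,V)$.*

*Proof.* Suppose first that $G$ is continuous. Then almost surely there are no ties, and $\Lambda=-\log G$ has finite mass on $[0,\tau_0)$. Let $\mathcal F_t$ be generated by all the pairs $(T_i,Z_i)$ and by the processes $N_i$ up to time $t$. Because censoring is independent, the $M_i$ are orthogonal martingales. For bounded predictable $H_i$, the process $\sum_i\int_0^t H_i\,dM_i$ is a mean-zero martingale, and

$$E\Big\|\sum_i\int H_i\,dM_i\Big\|^2=\sum_iE\int\|H_i\|^2R_i\,d\Lambda \tag{A.3}$$

(Fleming and Harrington, 1991, Chapter 2).

*Step 1: consistency.* Let $t^*=\max_i\tilde T_i$ and $\hat\Lambda(t)=\sum_i\int_0^tR^{-1}dN_i$, with $R^{-1}=0$ when $R=0$. Then $\hat\Lambda(t)-\Lambda(t\wedge t^*)=\sum_i\int_0^tR^{-1}dM_i$. Doob's inequality and (A.3) give

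$$E\sup_{t\le t^*}|\hat\Lambda(t)-\Lambda(t)|^2\le4E\int R^{-1}d\Lambda\to0$$

by bounded convergence, since $R(t)\to\infty$ almost surely for each $t<\tau_0$. As $\Lambda$ is continuous, the largest jump of $\hat\Lambda$ is $o_p(1)$. Hence $\hat G=\prod(1-\Delta\hat\Lambda)=\exp\{-\hat\Lambda(1+o_p(1))\}$ uniformly, and

$$\sup_{t\le t^*}|\hat G(t)-G(t)|=o_p(1). \tag{A.4}$$

This proves the first assertion. It also shows that the event $E_n=\{\hat G(t^*)\ge\zeta/2\}$ has probability tending to one. On $E_n$, no subject is censored while alone at risk.

*Step 2: an exact identity.* Let $m_i(t)$ be the average of the $\phi_l$ over the subjects $l\ne i$ at risk at time $t$, with $m_i(t)=\phi_i$ if there are none. Define the bounded predictable processes

$$H_i(t)=\frac{m_i(t)-\phi_i}{\max\{\hat G(t-),\,\zeta/2\}}.$$

Over any risk set, the leave-one-out averages $m_i$ have the same sum as the $\phi_i$. Thus $\sum_iR_iH_i=0$.

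On $E_n$, give subject $i$ the running weight $\{1-N_i(t)\}/\hat G(t\wedge T_i)$. This starts at $1$, ends at $w_i$, and changes only at censoring times. Suppose that subject $i$ is censored at time $t$, when $k\ge2$ subjects are at risk. Then $\hat G(t)=\hat G(t-)(k-1)/k$. Subject $i$ loses its weight $1/\hat G(t-)$, each of the other $k-1$ gains $1/\{(k-1)\hat G(t-)\}$, and no other weight changes. The weighted sum of the $\phi_l$ therefore jumps by $H_i(t)$. Adding the jumps and using $\sum_iR_iH_i=0$, we find that on $E_n$,

$$\sum_iw_i\phi_i=\sum_i\phi_i+\sum_i\int H_i\,dN_i=\sum_i\phi_i+\sum_i\int H_i\,dM_i. \tag{A.5}$$

*Step 3: the limit.* By (A.2) and (A.5), on $E_n$,

$$W_n-\frac1{\sqrt n}\sum_is_i=\frac1{\sqrt n}\sum_i\int\Big(H_i-\frac{m-\phi_i}{G}\Big)dM_i .$$

By (A.3) and symmetry, the right side has second moment

$$E\int\Big\|H_1-\frac{m-\phi_1}{G}\Big\|^2R_1\,d\Lambda .$$

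For each $t<\tau_0$, the law of large numbers gives $m_1(t)\to E(\phi_1\mid\tilde T_1\ge t)=m(t)$, and (A.4) gives $\hat G(t-)\to G(t)$, both in probability. The integrand is bounded, so the second moment tends to zero. The $s_i$ are i.i.d. and bounded, and $Es_i=E\phi_i=0$. The ordinary central limit theorem now gives the result.

*Atoms.* For general $G$, insert an interval of length $P(C=t)$ into the time axis at each atom $t$. Place each censoring time equal to $t$ uniformly and independently in that interval. The new censoring law is continuous, and it suffices to check that $w_i^0$, $w_i$ and $s_i$ do not change.

Almost surely no $T_i$ falls on an atom, so $\delta_i$ and $G(T_i)$ are unchanged. So is $w_i$, because $d$ tied censorings among $k$ subjects at risk contribute to $\hat G$ the factor $1-d/k=\prod_{l=0}^{d-1}\{1-1/(k-l)\}$. Finally, $m$ is constant on each inserted interval. By (A.2), the increment of $\int G^{-1}dM_i$ across that interval equals its original jump at the atom. Hence $s_i$ is unchanged. ∎

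### The loss

At $\theta=\theta_0+u/\sqrt n$, the loss in (2) differs by a constant from

$$L_n(u)=\sum_iw_i\big(|\varepsilon_i-X_i'u/\sqrt n|-|\varepsilon_i|\big).$$

**Lemma 2.** *Fix $\rho>0$. On the ball $\|u\|\le\rho$, the function $L_n$ has a Lipschitz constant $\kappa_n=O_p(1)$, and*

$$\sup_{\|u\|\le\rho}\big|L_n(u)-u'W_n-\tfrac12u'\Sigma u\big|=o_p(1). \tag{A.6}$$

*Proof.* For $e\ne0$ we have $|e-x|-|e|=-x\operatorname{sign}(e)+2\{x\operatorname{sign}(e)-|e|\}_+$. Therefore

$$L_n(u)=u'W_n+\sum_iw_ir_i(u),\qquad r_i(u)=2\big\{\operatorname{sign}(\varepsilon_i)X_i'u/\sqrt n-|\varepsilon_i|\big\}_+ .$$

Each $r_i$ has Lipschitz constant $2K/\sqrt n$, and it vanishes on the whole ball unless $|\varepsilon_i|\le K\rho/\sqrt n$. The expected number of such indices is at most $2B_0K\rho\sqrt n$. Since $\max_iw_i$ and $\|W_n\|$ are $O_p(1)$ by Lemma 1, the Lipschitz bound follows.

Now fix $u$ in the ball. Conditioning on $Z$ and using dominated convergence,

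$$E\sum_iw_i^0r_i(u)=E\sum_ir_i(u)=E\Big\{(X'u)^2\int_0^12(1-x)\,f\big(xX'u/\sqrt n\mid Z\big)\,dx\Big\}\to\tfrac12u'\Sigma u .$$

The terms $w_i^0r_i(u)$ are independent and lie in $[0,\,2K\rho/(\zeta\sqrt n)]$. The variance of their sum is thus at most $2K\rho/(\zeta\sqrt n)$ times its mean, and tends to zero. Replacing $w_i^0$ by $w_i$ changes the sum by at most $\max_i|w_i-w_i^0|\sum_ir_i(u)=o_p(1)$.

So the difference in (A.6) is $o_p(1)$ at each $u$. It also has an $O_p(1)$ Lipschitz constant on the ball. A finite $\eta$-net bounds its supremum by $o_p(1)+\eta\,O_p(1)$, where the $O_p(1)$ term does not depend on $\eta$. Letting $\eta\downarrow0$ proves (A.6). ∎

### Proof of Theorem 1

Put $\gamma_j=\sqrt n\lambda/|\tilde\beta_j|$, with the convention $\infty\cdot0=0$ below. Then $\hat u=\sqrt n(\hat\theta-\theta_0)$ minimizes the convex function

$$D_n(u)=L_n(u)+\sum_{j\le q}\gamma_j\big(|\sqrt n\beta_{j0}+u_j|-|\sqrt n\beta_{j0}|\big)+\sum_{j>q}\gamma_j|u_j|,$$

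and $D_n(0)=0$. Suppose for the moment that $\Gamma_n=\sum_{j\le q}\gamma_j$ is $O_p(1)$. If $\mu>0$ is the least eigenvalue of $\Sigma$, then (A.6) gives

$$\inf_{\|u\|=\rho}D_n(u)\ge\tfrac12\mu\rho^2-\rho\,(\|W_n\|+\Gamma_n)-o_p(1).$$

By taking $\rho$ large, we can make the right side positive with probability as close to one as we wish, for all large $n$. On that event, convexity places every minimizer inside the ball. Thus the minimizer is $O_p(1)$.

Apply this first with all $\gamma_j=0$. It gives $\sqrt n(\tilde\theta-\theta_0)=O_p(1)$. Hence $\tilde\beta_j\to\beta_{j0}\ne0$ in probability for $j\le q$, and $\sqrt n\lambda=O_p(1)$ implies $\Gamma_n=O_p(1)$. A second application gives $\hat u=O_p(1)$. ∎

### Proof of Theorem 2

**(i) Selection consistency.** Assume $q<p$, as otherwise there is nothing to prove. For $j>q$ we have $\sqrt n\tilde\beta_j=O_p(1)$, so $\gamma_j=n\lambda/|\sqrt n\tilde\beta_j|\to\infty$ in probability. If $\|\hat u\|\le\rho$, then $(\hat u_a,0)$ lies in the same ball, and Lemma 2 gives

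$$0\ge D_n(\hat u)-D_n(\hat u_a,0)\ge\Big(\min_{j>q}\gamma_j-\kappa_n\Big)\|\hat u_b\| .$$

The factor in parentheses is positive with probability tending to one. Therefore $\limsup_nP(\hat u_b\ne0)\le\limsup_nP(\|\hat u\|>\rho)$, which tends to zero as $\rho\to\infty$ by Theorem 1.

**(ii) Asymptotic normality.** For $j\le q$, we have $\gamma_j\to\lambda_0/|\beta_{j0}|$ in probability. For bounded $v$ and large $n$, we also have $|\sqrt n\beta_{j0}+v_j|-|\sqrt n\beta_{j0}|=v_j\operatorname{sign}(\beta_{j0})$. By (A.6), uniformly on bounded sets,

$$D_n(v,0)=\tfrac12v'\Sigma_av+v'(W_{n,a}+\lambda_0b_1)+o_p(1).$$

The quadratic on the right is minimized at $v_n=-\Sigma_a^{-1}(W_{n,a}+\lambda_0b_1)$. Both $\hat u_a$ and $v_n$ are $O_p(1)$, so we may substitute them to obtain

$$D_n(\hat u_a,0)-D_n(v_n,0)=\tfrac12(\hat u_a-v_n)'\Sigma_a(\hat u_a-v_n)+o_p(1).$$

By (i), the left side is at most zero with probability tending to one. Hence $\hat u_a=v_n+o_p(1)$. Lemma 1 gives $W_{n,a}\xrightarrow{d}N(0,V_a)$, and the stated limit follows. ∎
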